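# Sharp Approximation Thresholds for Multi-Objective Beamforming under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely a polynomial-time algorithm can approach the Pareto front of a benchmark problem in constrained stochastic multi-objective optimization: maximizing the expected rates of $m$ downlink users. Each user has one beam and treats interference as noise, and the channels are Gaussian with given means and covariances. Firstly, for zero-mean (correlated Rayleigh) channels under a total power constraint alone, the threshold is Euler's constant $\gamma$, about $0.83$ bit per user. For every fixed $\varepsilon>0$, any achievable rate vector can be met within $\gamma+\varepsilon$ nats in polynomial time. Meeting it within $\gamma-\varepsilon$ is NP-hard, even with any constant multiple of the power budget. For arbitrary means, the same threshold holds in the limit of large target rates. Secondly, constraints on each beam's expected leakage to one eavesdropper raise the threshold to $(1+o(1))\ln\ln m$. A randomized algorithm loses $\ln\ln m+O(1)$ nats, and losing only $(1-\varepsilon)\ln\ln m$ is NP-hard.

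## 1 Introduction

Constrained stochastic multi-objective optimization (CSMOO) seeks the Pareto front of problems whose objectives and constraints are expectations. Its algorithms typically come with stationarity guarantees. The paper *Constrained Stochastic Multi-Objective Optimization*, cited below as [CSMOO], combines Tchebycheff scalarization with stochastic convex approximation to reach Fritz John points. It then uses these points to draw the front of a secure beamforming problem. Whether that front can actually be computed is a separate question.

This benchmark isolates the cost of randomness. With known channels, testing a vector of target rates is a second-order cone program, so any further difficulty comes from the expectations. We measure that difficulty by the *gap*: the rate that each user must give up, relative to an achievable target, for the problem to become tractable.

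Throughout, the channels are Gaussian with known parameters, each user has one beam, and interference is treated as noise. Our contributions are the following.

- **The threshold without leakage constraints.** For zero-mean channels, gap $\gamma+\varepsilon$ is attainable in polynomial time and gap $\gamma-\varepsilon$ is NP-hard (Theorems 2 and 4). For a user with nonzero mean and target rate $r$, the algorithm loses at most $\min\{\gamma,5e^{-r/2}\}$ more.

- **The threshold with leakage constraints.** With one eavesdropper, a randomized algorithm has gap $\ln\ln m+O(1)$. Gap $(1-\varepsilon)\ln\ln m$ is NP-hard, already for zero-mean channels (Theorems 3 and 5).

- **The distance between local and Pareto optimality.** With two users and nonzero means, a local optimum of the Tchebycheff problem can lie arbitrarily far below the front (Section 5.2).

**Notations.** Logarithms are natural, and $\gamma=0.5772\ldots$ is Euler's constant. We write $[m]=\{1,\dots,m\}$, and $\mathcal{CN}(\mu,C)$ for the proper complex Gaussian law. The variables $Z,Z'$ are independent exponentials of mean one, so $\mathbb E\ln Z=-\gamma$.

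## 2 Related Works

### 2.1 Beamforming with Known Channels

Rate targets under known channels can be tested by conic programming (Wiesel et al., 2006), although other utilities lead to NP-hard problems (Liu et al., 2011). Bengtsson and Ottersten (2001) showed that semidefinite relaxation is exact for targets on the ratio of mean signal to mean interference plus noise. Our first algorithm builds on their relaxation. Our second uses the random-sign rounding of Nemirovski et al. (1999).

### 2.2 Beamforming with Random Channels

Stochastic successive approximation gives stationary points of expected-rate problems (Razaviyayn et al., 2016; Liu et al., 2019; [CSMOO]). Other work analyzes two users (Raghavan et al., 2011) or optimizes a surrogate of the minimum expected rate (Zhu et al., 2023). Li et al. (2014) proved that exact max-min beamforming under *outage* constraints is NP-hard.

The Jensen gap $\gamma$ of Rayleigh fading is classical, and it underlies constant-gap capacity results (Sebastian et al., 2018). Together with the Bengtsson–Ottersten relaxation, it readily gives gap $2\gamma+\varepsilon$ without leakage constraints. We know of no earlier determination of the best possible gap for this problem.

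### 2.3 Hardness of Approximation

Ebrahimnejad et al. (2024) proved that $e^\gamma$ per factor is the approximation threshold for maximizing a product of squared linear forms. That problem corresponds to one user with an arbitrary finitely supported channel law, and its $\gamma$ comes from Gaussian rounding. In our setting a single Rayleigh user poses only an eigenvector problem, and $\gamma$ comes from interference.

Our reductions start from Label Cover and use agreement among many provers, in the manner of Feige (1998). The leakage bound also needs hardness of maximizing a norm over slabs. Varadarajan et al. (2007) obtained a small power of the logarithm for that problem. This is too weak for our purpose, so we prove the version we need.

## 3 Preliminaries

**Stochastic Multi-Objective Beamforming.** User $i\in[m]$ has channel $h_i\sim\mathcal{CN}(\mu_i,C_i)$ in $\mathbb C^n$, and the eavesdropper has channel $h_e\sim\mathcal{CN}(\mu_e,C_e)$. A channel is *Rayleigh* if its mean is zero. For $i\in[m]\cup\{e\}$, put $K_i=\mu_i\mu_i^H+C_i$. For beams $W=(w_1,\dots,w_m)$, define

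$$X_i=|h_i^Hw_i|^2,\qquad Y_i=1+\sum_{l\ne i}|h_i^Hw_l|^2,\qquad R_i(W)=\mathbb E\ln\Big(1+\frac{X_i}{Y_i}\Big).$$

Problem (17) of [CSMOO], with Gaussian errors and noise normalized to one, is

$$\max_W\ (R_1(W),\dots,R_m(W))\quad\text{s.t.}\quad\sum_i\|w_i\|^2\le P,\quad \mathbb E\ln(1+|h_e^Hw_i|^2)\le C_{\rm th}\ \ \forall i.\tag{1}$$

All data are rational, and $P,C_{\rm th}>0$. Setting $C_{\rm th}=\infty$ removes the leakage constraints.

**Gap.** A target $r\in\mathbb Q^m$ is *achievable* if some feasible $W$ has $R_i(W)\ge r_i$ for all $i$. An algorithm has *gap* $(g_1,\dots,g_m)$ if, on every instance and target, it does one of the following:

- it returns a feasible $W$ with $R_i(W)\ge r_i-g_i$ for all $i$;
- it correctly declares that $r$ is not achievable.

A scalar gap applies to all users.

**Tchebycheff Scalarization.** Given a preference $\lambda>0$ and an ideal point $z$, one minimizes $\max_i\lambda_i(z_i-R_i(W))$. The level $t$ is attainable exactly when the target $(z_i-t/\lambda_i)_i$ is achievable. Bisection on $t$ therefore transfers a gap guarantee to every preference. Our lower bounds concern

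$$\mathrm{OPT}(P)=\max_{W\text{ feasible}}\ \min_iR_i(W),$$

which corresponds to a uniform preference and equal $z_i$.

Computational conventions and the definition of Label Cover are in Appendix A.

## 4 Methodology

We first replace each expected rate by a ratio that semidefinite programming can handle. We then give two algorithms and their matching lower bounds. All proofs are in Appendix C.

### 4.1 Deterministic Surrogates

Define

$$s_i=\frac{\mathbb EX_i}{\mathbb EY_i},\qquad \sigma_i=\frac{\exp\mathbb E\ln X_i}{\mathbb EY_i},\qquad \eta(r)=\min\{\gamma,5e^{-r/2}\},$$

with $\sigma_i=0$ if $X_i\equiv0$. Also define

$$L(s)=\mathbb E\ln\Big(1+\frac{sZ}{Z'}\Big)=\frac{s\ln s}{s-1}.$$

**Theorem 1** (Accuracy of the surrogates). *For every $W$ and every user, with the index omitted:*

*i) $e^{-\gamma}s\le\sigma\le s$ and $\ln(1+\sigma)\le R\le\ln(1+s)+\gamma$.*

*ii) If $s>0$, then $0\le R-(\mathbb E\ln X-\mathbb E\ln Y)\le3/\sqrt s$.*

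*iii) If $R\ge r$, then $\ln(1+\sigma)\ge r-\gamma-\eta(r)$.*

*iv) If the channel is Rayleigh, then $L(s)-\gamma\le R\le L(s)$.*

Part iv) confines the rate to an interval of length $\gamma$, however the signal and the interference are correlated.

For nonzero means, write $\exp\mathbb E\ln X_i=\Psi(|\mu_i^Hw_i|^2,\,w_i^HC_iw_i)$. Lemma 3 shows that $\Psi$ is convex, nondecreasing and positively homogeneous. It is also continuous, and positive away from the origin. By compactness, for each $\varepsilon>0$ there is a finite set $\mathcal G$ of nonnegative rational pairs, independent of the instance, such that

$$e^{-\varepsilon/4}\,\Psi(a,b)\le\max_{(c,c')\in\mathcal G}(ca+c'b)\le\Psi(a,b)\qquad(a,b\ge0).\tag{2}$$

### 4.2 Algorithmic Development

First let $C_{\rm th}=\infty$. Assign the following objects to each user.

| Channel | Ratio $\hat s_i$ | Loss $g_i$ | Function $L_i(t)$ | Matrices $\mathcal M_i$ |
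|---|---|---|---|---|
| $\mu_i=0$ | $s_i$ | $\gamma$ | $L(t)$ | $\{C_i\}$ |
| $\mu_i\ne0$ | $\sigma_i$ | $\gamma+\eta(r_i)$ | $\ln(1+t)+g_i$ | $\{c\mu_i\mu_i^H+c'C_i:(c,c')\in\mathcal G\}$ |

---

**Algorithm 1:** Power constraint only

1. Choose rational $t_i\ge0$ with $L_i(t_i)\ge r_i-\varepsilon/2$, and with $L_i(t_i)\le r_i$ unless $t_i=0$. Users with $t_i=0$ receive the zero beam and are removed.
2. Search for matrices $Q_{i,M}\succeq0$, $M\in\mathcal M_i$, of total trace at most $P$, such that for all $i$
$$\sum_{M\in\mathcal M_i}\operatorname{tr}(MQ_{i,M})\ge e^{-\varepsilon/2}t_i\Big(1+\sum_{l\ne i}\sum_{M\in\mathcal M_l}\operatorname{tr}(K_iQ_{l,M})\Big).\tag{3}$$
If the search fails, declare $r$ not achievable.
3. Write each $Q_{i,M}$ as a sum of terms $p\,vv^H$ with $p\ge0$. Keeping the vectors $v$ fixed, minimize the total trace over the coefficients $p\ge0$, subject to (3). Take an optimal vertex.
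4. Return $w_i=\sqrt p\,v$, where $p\,vv^H$ is the only nonzero term of user $i$.

---

**Theorem 2** (Gap $\gamma$). *Let $C_{\rm th}=\infty$ and fix $\varepsilon>0$. Algorithm 1 runs in deterministic polynomial time. Its gap is $\gamma+\varepsilon$ for each Rayleigh user and $\gamma+\eta(r_i)+\varepsilon$ for each other user.*

With leakage constraints, a vertex may have several terms per user, so we round at random.

---

**Algorithm 2:** Power and leakage constraints

1. Choose rational $t_i\ge0$ with $\ln(1+t_i)\ge r_i-\gamma-1$, and with $\ln(1+t_i)\le r_i-\gamma$ unless $t_i=0$. Remove users with $t_i=0$ as before. Choose rational $\tau$ with $\tau\le e^{C_{\rm th}}-1\le2\tau$. Choose an integer $\Lambda$ with $0\le\Lambda-4\ln(36(m+1))\le2$.
2. Search for $Q_i\succeq0$ with $\sum_i\operatorname{tr}Q_i\le2P$ and, for all $i$,
$$\operatorname{tr}(K_iQ_i)\ge\frac{t_i}2\Big(1+\sum_{l\ne i}\operatorname{tr}(K_iQ_l)\Big),\qquad \operatorname{tr}(K_eQ_i)\le4\tau.\tag{4}$$
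If the search fails, declare $r$ not achievable.
3. For each $i$, find rational vectors $v_j$ with $Q_i/2\preceq\sum_jv_jv_j^H\preceq Q_i$. Draw $\xi_i=\sum_j\pm v_j$ with independent uniform signs until
$$\xi_i^HK_i\xi_i\ge\tfrac14\operatorname{tr}(K_iQ_i),\qquad \xi_i^HK\xi_i\le\Lambda\operatorname{tr}(KQ_i)\quad\forall K\in\{I,K_e\}\cup\{K_l:l\ne i\}.$$
4. Return $w_i=\xi_i/\sqrt{4\Lambda}$.

---

**Theorem 3** (Gap $\ln\ln m$). *For arbitrary Gaussian channels and $m\ge2$, Algorithm 2 runs in expected polynomial time and has gap $\ln\ln m+O(1)$. The constant is absolute, and all constraints of (1) hold exactly.*

### 4.3 Matching Lower Bounds

**Theorem 4** (Hardness below $\gamma$). *Fix $\varepsilon\in(0,\gamma)$ and $\kappa\ge1$. Given a Rayleigh instance with $C_{\rm th}=\infty$ and a number $r$, it is NP-hard to distinguish*

$$\mathrm{OPT}(P)\ge r\qquad\text{from}\qquad\mathrm{OPT}(\kappa P)<r-\gamma+\varepsilon.$$

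*This holds even if $r$ must exceed any given constant and each user hears only $O_{\varepsilon,\kappa}(1)$ antennas.*

**Theorem 5** (Hardness below $\ln\ln m$). *Fix $\varepsilon\in(0,1)$. Given a Rayleigh instance with $h_e\sim\mathcal{CN}(0,I)$ and $C_{\rm th}=1$, and a number $r$, it is NP-hard to distinguish*

$$\mathrm{OPT}(P)\ge r\qquad\text{from}\qquad\mathrm{OPT}(P)<r-(1-\varepsilon)\ln\ln m.$$

An algorithm with the corresponding gap would distinguish the two cases. Hence no deterministic polynomial-time algorithm has either gap unless $\mathsf P=\mathsf{NP}$, and no randomized one does unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Since $\eta(r)\to0$, Theorems 2 and 4 also match for arbitrary means as the targets grow.

The proof of Theorem 4 has two ingredients. Consistent labels make the interfering beams at a receiver fade together, which is worth $\gamma$ nats (Section 5.1). A single layer of such tests is not enough, because the interferers could lower their power and share the loss with the receivers. We therefore arrange the tests in a tree. Without a good labeling, any loss noticeably below $\gamma$ forces the powers to grow geometrically with depth. Theorem 5 uses the same amplification.

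## 5 Analytic Examples

### 5.1 Interference That Fades Together

**Problem Definition.** A user has $h\sim\mathcal{CN}(0,I)$ and a beam of power $S$. There are $k$ interfering beams, each of power $J/k$ and orthogonal to the user's beam.

**Results.** The ratio $s=S/(1+J)$ does not depend on the directions of the interferers. If they are parallel, then $Y=1+JZ$. If they are mutually orthogonal, then $Y\to1+J$ as $k\to\infty$. Let $S\to\infty$, then $k\to\infty$, then $J\to\infty$. By Theorem 1 ii), $R-\ln(S/J)$ tends to $0$ in the first case and to $-\gamma$ in the second.

### 5.2 A Local Optimum Far from the Front

**Problem Definition.** Two users hear disjoint pairs of antennas. On its own pair, each has channel $(a,a^2g)$, where $a>0$ and $g\sim\mathcal{CN}(0,1)$. Take $P=2$, $C_{\rm th}=\infty$ and a uniform preference.

**Results.** Without interference, a user's rate depends only on the powers $(p_1,p_2)$ of its beam on its two antennas. One quarter of the Laplacian of $\ln(1+|z|^2)$ is $(1+|z|^2)^{-2}$. Hence the gradient of the rate at $(1,0)$ is $(\rho,\rho^2)$, where $\rho=a^2/(1+a^2)$. Since $\rho>\rho^2>0$, the point $(1,0)$ is a strict local maximum on the triangle $p_1,p_2\ge0$, $p_1+p_2\le1$.

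In every feasible $W$, some beam has power at most one. So giving both users $(1,0)$ is a local optimum of the Tchebycheff problem, with rates $\ln(1+a^2)$. Giving both $(0,1)$ yields rates at least $4\ln a-\gamma$, and the difference is unbounded in $a$.

Theorem 3 of [CSMOO] passes from local optimality to weak Pareto optimality. This example shows that its conclusion must be read as the Fritz John condition, which is what its proof derives.

## 6 Conclusions, Further Works, and Limitations

**Conclusions.** For Rayleigh channels, the approximation threshold of Problem (1) is $\gamma$ under the power constraint alone, and $(1+o(1))\ln\ln m$ with leakage constraints. With known channels, both thresholds are zero.

**Limitations and Future works.** First, for nonzero means and unrestricted targets, the threshold without leakage constraints is located only between $\gamma$ and $2\gamma$. Second, the hard instances have non-isotropic covariances, and their antenna counts and target rates grow with $m$. The isotropic errors in the experiments of [CSMOO] are covered by our algorithms but not by our lower bounds. Third, we do not treat time sharing, rate splitting or several beams per user.

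# Appendix

Section A fixes conventions, Section B collects the lemmas, and Section C proves Theorems 1–5.

## A Detailed Preliminaries

### A.1 Computational Conventions

Beams are returned as $\sqrt p\,v$ with $p$ and $v$ rational. A target above $\ln(1+P\operatorname{tr}K_i)$ is not achievable, and a leakage limit above $\ln(1+P\operatorname{tr}K_e)$ is redundant. We may therefore assume that $t_i$ and $\tau$ have polynomial bit length. Gaussian elimination writes a rational positive semidefinite matrix as a nonnegative rational combination of rational matrices $vv^H$.

"Search" means the ellipsoid method (Grötschel et al., 1988). For a bounded rational semidefinite system and a prescribed radius $2^{-\mathrm{poly}}$, it runs in polynomial time. It either finds a rational solution or certifies that the solution set contains no ball of that radius.

Suppose some positive semidefinite point satisfies all the linear inequalities with slack $2^{-\mathrm{poly}}$. Adding a small multiple of the identity then gives the center of such a ball, so the search succeeds.

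### A.2 Label Cover

An instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. Its *value* is the largest fraction of edges $e=(u,v)$ with $\pi_e(a_u)=b_v$, over all labelings $(a_u),(b_v)$. A random labeling satisfies at most this fraction in expectation.

## B Important Lemmas

**Lemma 1** (Hardness of Label Cover).

*(a) (Arora et al., 1998; Raz, 1998.) For each $\delta>0$ there is a fixed alphabet for which it is NP-hard to distinguish value $1$ from value at most $\delta$, on biregular graphs.*

*(b) (Dinur and Steurer, 2014, Corollary 1.4.) For each $c>0$, on instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-c}$.*

Dinur and Steurer allow edge weights and partial maps. Weights can be rounded to parallel edges. To make the maps total, replace every edge by $N$ copies and send undefined labels to a new symbol private to each copy. These steps preserve value $1$, add $O(1/N)$ to the value, and have polynomial cost.

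**Lemma 2** (Hitting sets; Linial et al., 1997). *Given a finite set $\Omega$, an integer $k$ and $\rho\in(0,1)$, one can construct in time polynomial in $k|\Omega|/\rho$ a subset of $\Omega^k$ that meets every product set $\Omega_1\times\dots\times\Omega_k\subseteq\Omega^k$ of density at least $\rho$.*

**Lemma 3** (Gaussian moments). *Let $X=|g|^2$, where $g\sim\mathcal{CN}(\mu,b)$ and $a=|\mu|^2$. Put $\Psi(a,b)=\exp\mathbb E\ln X$. Then $\Psi$ is continuous, convex, nondecreasing and positively homogeneous, and*

$$e^{-\gamma}(a+b)\le\Psi(a,b)\le a+b.$$

*If $a+b=1$, then $\mathbb EX^2\le2$ and $\mathbb EX^{-2/3}\le\Gamma(1/3)$.*

*Proof.* Averaging over the phase of $g-\mu$ gives $\mathbb E\ln X=\mathbb E\ln\max\{a,bZ\}$. This shows continuity, monotonicity and homogeneity. It also gives the known formula (Lapidoth and Moser, 2003)

$$\psi(x):=\Psi(x,1)=xe^{E_1(x)},\qquad E_1(x)=\int_x^\infty e^{-t}\,\frac{dt}t.$$

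We have $\psi'(x)=(1-e^{-x})e^{E_1(x)}$ and

$$(\ln\psi')'(x)=\frac{e^{-x}}{1-e^{-x}}-\frac{e^{-x}}x>0.$$

So $\psi$ and its perspective $\Psi$ are convex. Since $\psi(0)=\psi'(0)=e^{-\gamma}$, the lower bound follows. The upper bound is Jensen's inequality.

Now let $a+b=1$. Then $\mathbb EX^2=a^2+4ab+2b^2\le2$. For $\theta\ge0$,

$$\mathbb Ee^{-\theta X}=\frac{e^{-\theta a/(1+\theta b)}}{1+\theta b}\le\frac1{1+\theta}=\mathbb Ee^{-\theta Z}.$$

Integrating against $\theta^{-1/3}d\theta$ gives $\mathbb EX^{-2/3}\le\mathbb EZ^{-2/3}=\Gamma(1/3)$. ∎

**Lemma 4** (Correlated interference). *Put*

$$F(v)=\mathbb E\ln(v+(1-v)Z),\qquad G(q)=\mathbb E\ln(qZ'+(1-q)Z).$$

*For all $\alpha\in[0,1]$ and $q\in(0,1)$, we have $G(q)\le F(\alpha q)-F(\alpha)$.*

*Proof.* Both functions are concave, with $F(0)=-\gamma$, $F(1)=0$ and $G(q)=G(1-q)$. The identity $\mathbb E[(Z-1)\phi(Z)]=\mathbb E[Z\phi'(Z)]$ gives

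$$F'(v)=(1-v)\,\mathbb E\frac{Z}{(v+(1-v)Z)^2}\ge0.\tag{5}$$

By this monotonicity and the symmetry of $G$, we may assume $q\le1/2$. Put $\beta=1-\alpha$ and $D(\beta)=G(q)-F((1-\beta)q)$. We prove

$$D(\beta)\le0.37\beta^2\le-F(1-\beta).$$

*Step 1: the right inequality.* For $Y=v+(1-v)Z$ we have $\mathbb E[ZYe^{-Z}]=1/4$. Hölder's inequality gives

$$\tfrac9{25}=\mathbb E[Ze^{-2Z/3}]\le\big(\mathbb E[Z/Y^2]\big)^{1/3}\big(\tfrac14\big)^{2/3}.$$

Thus $F'(v)\ge16(9/25)^3(1-v)\ge0.74(1-v)$. Integrate over $[1-\beta,1]$.

*Step 2: the left inequality for $\beta\le1/2$.* Put

$$x=\frac q{1-q}\le1,\qquad\omega=\frac x{x+Z},\qquad y=1-e^{-Z/2}.$$

The ratio $Z'/Z$ has the same law as $1/(e^Z-1)$, and $Z/(e^Z-1)\le e^{-Z/2}$. Therefore

$$G(q)-F(q)=\mathbb E\ln\frac{1+x/(e^Z-1)}{1+x/Z}\le\mathbb E\ln(1-\omega y)\le-\mathbb E[\omega y].\tag{6}$$

This settles $\beta=0$. For $\beta>0$, substitute $c=v/(1-v)$ in (5), obtaining

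$$F'(v)\,dv=(1-v)\,\mathbb E\big[Z/(c+Z)^2\big]\,dc.$$

The interval $v\in[\alpha q,q]$ becomes $c\in[c_0,x]$, where $c_0=\alpha x/(1+\beta x)\ge x/3$. On it, $1-v\le1-\alpha q$. Since $(1-\alpha q)(x-c_0)=\beta x$,

$$F(q)-F(\alpha q)\le\mathbb E\frac{\beta xZ}{(c_0+Z)(x+Z)}\le\beta\,\mathbb E\frac{\omega Z}{Z+x/3}.\tag{7}$$

Set $\rho=x/(x+3Z)$ and $\tau=1-y/\beta$, so that $\omega=3\rho/(1+2\rho)$. Adding (6) and (7) gives

$$D(\beta)\le\beta\,\mathbb E\frac{3\rho(\tau-\rho)}{1+2\rho}\le\frac\beta{\sqrt6}\,\mathbb E\,\tau_+^{3/2}.$$

The last step uses $1+2\rho\ge2\sqrt{2\rho}$ and $\sqrt\rho\,(\tau-\rho)_+\le2\tau_+^{3/2}/(3\sqrt3)$. The variable $y\ge0$ has density at most $2$, so $\mathbb E\tau_+^{3/2}\le4\beta/5$. Hence $D(\beta)\le4\beta^2/(5\sqrt6)\le\beta^2/3$.

*Step 3: the left inequality for $\beta\ge1/2$.* The function $D$ is convex. Step 2 gives $D(1/2)\le1/12$. Also $D(1)\le G(1/2)+\gamma=1-\ln2<0.307$. Therefore

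$$D(\beta)\le\tfrac1{12}(2-2\beta)+0.307(2\beta-1)\le0.45\beta-0.14\le0.37\beta^2.$$

The last inequality holds because $0.45^2<4\cdot0.37\cdot0.14$. ∎

**Lemma 5** (Random signs). *Let $\Phi=\|\sum_j\pm v_j\|^2$, with complex vectors $v_j$ and independent uniform signs, and suppose $\mathbb E\Phi=1$. Then $\mathbb E\Phi^2\le3$, $\Pr(\Phi\ge1/2)\ge1/12$ and $\mathbb Ee^{\Phi/4}\le\sqrt2$.*

*Proof.* Write $\Phi=\varsigma^TB\varsigma$, where $\varsigma$ is the sign vector and $B$ is real, positive semidefinite and of trace one. Then $\operatorname{Var}\Phi\le2\operatorname{tr}B^2\le2$, which gives the first claim. The second is the Paley–Zygmund inequality. For a standard real Gaussian vector $g$, the bound $\cosh t\le e^{t^2/2}$ gives

$$\mathbb Ee^{\Phi/4}=\mathbb Ee^{g^TB^{1/2}\varsigma/\sqrt2}\le\mathbb Ee^{g^TBg/4}=\det(I-B/2)^{-1/2}\le\sqrt2.\qquad∎$$

**Lemma 6** (Slabs). *There is $c_0>0$ such that, given $a_1,\dots,a_M\in\mathbb Q^d$ with $M$ larger than any prescribed constant, it is NP-hard to distinguish the following cases.*

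- *Yes: some real unit vector $x$ has $|a_j^Tx|\le1$ for all $j$.*
- *No: every $x\in\mathbb C^d$ has $\max_j|a_j^Tx|^2\ge(c_0\ln M)\|x\|^2$.*

*Proof.* Use Lemma 1(b) with $\delta=(\ln N)^{-4}$ and $N$ large. Let $k$ be a power of two with $\ln N\le k\le4\ln N$. Embed $\Sigma$ in $\mathbb F_2^\ell$ with $2^\ell\le2N$, and let $\chi$ range over the characters of that group. For $x=(x_{u,a})_{u\in U,a\in\Sigma}$, put

$$\|x\|_*^2=\sum_u\frac{\deg u}{|E|}\|x_u\|^2.$$

*The linear forms.* The first family consists of $\sum_a\chi(a)x_{u,a}$, for all $u$ and $\chi$.

For the second family, take $v\in V$ and a map $f:\Sigma\to[k]$ from a pairwise independent family of polynomial size. Let $\Omega_v$ be the set of triples $o=(e,\chi,\pm)$, where $e=(u,v)$ is an edge at $v$. For $i\in[k]$, put

$$\xi_i(o)=\pm\sum_{a:\,f(\pi_e(a))=i}\chi(a)x_{u,a}.$$

Include the form $\sum_{i=1}^k\xi_i(o_i)$ for every $(o_1,\dots,o_k)$ in the hitting set of Lemma 2 with $\rho=8^{-k}/|\Omega_v|$. Repeating forms if necessary, their number $M$ satisfies $N\le M\le N^{O(1)}$.

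*Value one.* Let $x$ be the indicator vector of a perfect labeling. Then $\|x\|_*=1$ and every form equals $\pm1$. Indeed, in the second family only the index $i=f(b_v)$ contributes.

*Value at most $\delta$.* Let $x$ be real with $\|x\|_*=1$. We find a form whose square is at least $k/16$. If some $\|x_u\|^2\ge k$, Parseval's identity gives one in the first family.

Otherwise, let $\nu_v(b)$ be the average of $\sum_{a:\pi_e(a)=b}x_{u,a}^2$ over the edges $e=(u,v)$ at $v$. For $v$ the endpoint of a uniform edge, $\mathbb E\|\nu_v\|_1=1$. Label each $u$ by $a$ with probability at least $x_{u,a}^2/k$, and label each $v$ by a maximizer of $\nu_v$. This labeling shows $\mathbb E\|\nu_v\|_\infty\le k\delta$. Hence some $v$ has $\|\nu_v\|_1-\|\nu_v\|_\infty/(2k\delta)\ge1/2$, and for this $v$,

$$\|\nu_v\|_1\ge\tfrac12,\qquad\|\nu_v\|_\infty\le2k\delta\|\nu_v\|_1.$$

For random $f$, each mass $\nu_v(f^{-1}(i))$ has mean $\|\nu_v\|_1/k$ and variance at most $2\delta\|\nu_v\|_1^2$. By Chebyshev's inequality, the probability that any of them falls below half its mean is at most $8\delta k^3<1$. Fix $f$ for which all of them are at least $1/(4k)$.

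Put $\theta=1/(4\sqrt k)$. For uniform $o\in\Omega_v$, the variable $\xi_i(o)$ is symmetric, and $\mathbb E\xi_i^2=\nu_v(f^{-1}(i))\ge4\theta^2$. There is an integer $t_i\ge1$ with $\Pr(\xi_i\ge t_i\theta)\ge4^{-t_i}$, since otherwise

$$\mathbb E\xi_i^2\le\theta^2\Big(1+2\sum_{t\ge1}(2t+1)4^{-t}\Big)=\tfrac{31}9\theta^2<4\theta^2.$$

Let $i^*$ be the first index with $t_1+\dots+t_{i^*}\ge k$. Require $\xi_i(o_i)\ge t_i\theta$ for $i\le i^*$, and $\xi_i(o_i)\ge0$ for $i>i^*$. These conditions define a product set of density at least $4^{-k}\cdot|\Omega_v|^{-1}\cdot2^{-k}$. The hitting set meets it, so some form is at least $k\theta=\sqrt k/4$.

*Normalization.* For complex $x$, passing to its real or imaginary part loses a factor of two. Rescale each block $x_u$ by a rational number so that the new Euclidean norm squared lies between $\|x\|_*^2$ and $2\|x\|_*^2$. The Yes case follows by scaling down to a unit vector. The No case holds with factor $k/64\ge c_0\ln M$. ∎

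## C Detailed Proofs

### C.1 Proof of Theorem 1

The case $s=0$ is immediate, so assume $s>0$. The variable $Y/\mathbb EY$ is a convex combination of the constant $1$ and of squared Gaussian moduli of mean one. Lemma 3, concavity of the logarithm and convexity of the square give

$$\ln\mathbb EY-\gamma\le\mathbb E\ln Y\le\ln\mathbb EY,\qquad\mathbb EY^2\le2(\mathbb EY)^2.\tag{8}$$

**Part i).** The bounds on $\sigma$ are in Lemma 3. Convexity of $t\mapsto\ln(1+e^t)$ gives

$$R\ge\ln\big(1+e^{\mathbb E\ln X-\mathbb E\ln Y}\big)\ge\ln(1+\sigma).$$

By Jensen's inequality and (8), $R=\mathbb E\ln(X+Y)-\mathbb E\ln Y\le\ln(1+s)+\gamma$.

**Part ii).** The difference equals $\mathbb E\ln(1+Y/X)\ge0$. Since $\ln(1+t)\le\sqrt t$, Hölder's inequality bounds it by

$$(\mathbb EY^2)^{1/4}(\mathbb EX^{-2/3})^{3/4}\le2^{1/4}\Gamma(1/3)^{3/4}/\sqrt s\le3/\sqrt s.$$

**Part iii).** Part i) gives $\ln(1+\sigma)\ge\ln(1+s)-\gamma\ge r-2\gamma$. This suffices when $\eta(r)=\gamma$. Otherwise $e^r>75$, so $s\ge e^{r-\gamma}-1\ge e^r/2$. Part ii) and (8) then give $r\le\ln\sigma+\gamma+5e^{-r/2}$.

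**Part iv).** Write $X/\mathbb EY=s|g_0|^2$. Write $Y/\mathbb EY$ as a convex combination of $1$ and variables $|g_l|^2$. Here $g_0$ and the $g_l$ are jointly proper Gaussian, each with law $\mathcal{CN}(0,1)$. Both bounds use the convexity of $y\mapsto\ln(1+x/y)$.

For the upper bound, it suffices to treat each term of the combination. The constant term gives $\mathbb E\ln(1+sZ)\le L(s)$, by Jensen's inequality.

For the other terms, $s|g_0|^2+|g_l|^2$ has the law of $\lambda_1Z+\lambda_2Z'$, where $\lambda_1,\lambda_2$ are the eigenvalues of the covariance of $(\sqrt s\,g_0,g_l)$. They majorize its diagonal $(s,1)$. The function $\mathbb E\ln(\lambda_1Z+\lambda_2Z')$ is symmetric and concave. Hence

$$\mathbb E\ln\Big(1+\frac{s|g_0|^2}{|g_l|^2}\Big)\le\mathbb E\ln(sZ+Z')+\gamma=L(s).$$

For the lower bound, Gaussian conditioning gives $\mathbb E[Y\mid g_0]/\mathbb EY=\alpha+(1-\alpha)|g_0|^2$ for some $\alpha\in[0,1]$. Put $q=1/(1+s)$. The conditional Jensen inequality and Lemma 4 give

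$$R\ge\ln(1+s)+F(\alpha q)-F(\alpha)\ge\ln(1+s)+G(q)=L(s)-\gamma.\qquad∎$$

### C.2 Proof of Theorem 2

Each $L_i$ is strictly increasing, and $L_i(\theta t)\ge L_i(t)+\ln\theta$ for $\theta\in(0,1]$. For both kinds of user, Theorem 1 gives

$$R_i\ge r_i\ \Longrightarrow\ L_i(\hat s_i)\ge r_i,\qquad\text{and}\qquad R_i\ge L_i(\hat s_i)-g_i.\tag{9}$$

**The search succeeds on achievable targets.** Let $W^*$ achieve $r$. By (9), $\hat s_i(W^*)\ge t_i$, and deleting the beams of removed users preserves this for the others. Set $Q_{i,M}=e^{-\varepsilon/8}w_i^*w_i^{*H}$ for one matrix $M\in\mathcal M_i$ that maximizes $w_i^{*H}Mw_i^*$. Set the other variables to zero.

By (2), inequality (3) holds with $e^{-3\varepsilon/8}$ in place of $e^{-\varepsilon/2}$. The total trace is at most $e^{-\varepsilon/8}P$. This is the slack required in Section A.1.

**The vertex has one term per user.** Let $m'$ users remain. The linear program in Step 3 is feasible, with value at most $P$. It has $m'$ constraints besides nonnegativity, so a vertex has at most $m'$ nonzero coefficients. The right side of (3) is positive, so each remaining user needs a nonzero coefficient of its own. Each therefore has exactly one.

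**The rates.** The returned beams satisfy the power constraint. By (2) and (3), $\hat s_i\ge e^{-\varepsilon/2}t_i$, which also holds trivially for removed users. By (9),

$$R_i\ge L_i(t_i)-\varepsilon/2-g_i\ge r_i-g_i-\varepsilon.\qquad∎$$

### C.3 Proof of Theorem 3

Theorem 1 i), applied without interference, and Jensen's inequality give

$$\ln(1+e^{-\gamma}w^HK_ew)\le\mathbb E\ln(1+|h_e^Hw|^2)\le\ln(1+w^HK_ew).\tag{10}$$

Suppose $W^*$ achieves $r$. Then $s_i(W^*)\ge t_i$ by Theorem 1 i), and $w_i^{*H}K_ew_i^*\le2e^\gamma\tau<3.6\tau$ by (10). Thus $Q_i=w_i^*w_i^{*H}$ satisfies the system in Step 2 with slack, and the search succeeds.

For $K\succeq0$, the mean of $\xi_i^HK\xi_i$ lies between $\frac12\operatorname{tr}(KQ_i)$ and $\operatorname{tr}(KQ_i)$. By Lemma 5, each draw in Step 3 succeeds with probability at least

$$\tfrac1{12}-(m+1)\sqrt2\,e^{-\Lambda/4}\ge\tfrac1{24}.$$

So the expected running time is polynomial.

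The returned beams have total power at most $P/2$ and satisfy $w_i^HK_ew_i\le\tau$. They are feasible by (10). They also satisfy

$$\mathbb EX_i\ge\frac{\operatorname{tr}(K_iQ_i)}{16\Lambda},\qquad\mathbb EY_i\le1+\sum_{l\ne i}\operatorname{tr}(K_iQ_l).$$

By (4), $s_i\ge t_i/(32\Lambda)$. Theorem 1 i) now gives

$$R_i\ge\ln(1+t_i)-\gamma-\ln(32\Lambda)\ge r_i-2\gamma-1-\ln(32\Lambda).$$

Finally, $\ln\Lambda=\ln\ln m+O(1)$. ∎

### C.4 Proof of Theorem 4

We prove the statement with $7\varepsilon$ in place of $\varepsilon$, which suffices.

**1. Parameters.** Choose an integer $J\ge1$ with

$$\mathbb E\ln(1+JZ)\le\ln J-\gamma+\varepsilon.\tag{11}$$

Next choose an integer $T\ge2$ with $e^{\varepsilon T}>4\kappa J$. Then choose an integer $k$ and $\delta>0$ with

$$\delta+\frac5k\le\frac{(1-e^{-\varepsilon})^2}{2T^2}.\tag{12}$$

Take a Label Cover instance from Lemma 1(a) with this $\delta$. The numbers $J,T,k,|\Sigma|$ depend only on $\varepsilon$ and $\kappa$.

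**2. Tests.** A *test* $\theta$ consists of a vertex $v\in V$, edges $e_j=(u_j,v)$ for $j\in[k]$, and sign vectors $\varsigma_1,\dots,\varsigma_k\in\{\pm1\}^\Sigma$. The set $\Theta$ of tests has polynomial size. In a uniform test, $v$ is uniform, and the edges and signs are independent and uniform given $v$. Define matrices $A_{\theta,j}$ on $\mathbb C^\Sigma$ by

$$(A_{\theta,j}x)_b=\sum_{a:\,\pi_{e_j}(a)=b}\varsigma_j(a)\,x_a.$$

They satisfy $\|A_{\theta,j}\|^2\le|\Sigma|$. Let $\zeta\sim\mathcal{CN}(0,I_\Sigma)$ be independent of $\theta$.

*Claim. Suppose the Label Cover value is at most $\delta$. For any unit vectors $x_{j,u}\in\mathbb C^\Sigma$, put*

$$N_\theta=\frac1k\sum_{j=1}^k|\zeta^HA_{\theta,j}x_{j,u_j}|^2.$$

*Then all but a fraction $1/(2T)$ of the tests satisfy $\Pr_\zeta(N_\theta<e^{-\varepsilon})\le1/T$.*

To prove this, put $y_j=A_{\theta,j}x_{j,u_j}$. Given the edges, the $y_j$ are independent, and $\mathbb E[y_jy_j^H]$ is diagonal. Its diagonal is the probability vector

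$$\nu_j(b)=\sum_{a:\,\pi_{e_j}(a)=b}|(x_{j,u_j})_a|^2.$$

Hence $\mathbb EN_\theta=1$. The Gaussian fourth-moment formula gives

$$\mathbb E_\zeta\,|\zeta^Hy_j|^2|\zeta^Hy_{j'}|^2=\|y_j\|^2\|y_{j'}\|^2+|y_j^Hy_{j'}|^2.$$

For $j=j'$, the expectation over $\theta$ is at most $6$, by Lemma 5. For $j\ne j'$, it equals $1+\mathbb E\langle\nu_j,\nu_{j'}\rangle$.

Label each $u$ by $a$ with probability $|(x_{j,u})_a|^2$. Independently, label each $v$ according to $\mathbb E[\nu_{j'}\mid v]$. The expected fraction of satisfied edges is $\mathbb E\langle\nu_j,\nu_{j'}\rangle$, so this quantity is at most $\delta$.

It follows that $\operatorname{Var}N_\theta\le\delta+5/k$, jointly over $\theta$ and $\zeta$. By Chebyshev's inequality and (12), $\Pr(N_\theta<e^{-\varepsilon})\le1/(2T^2)$. Markov's inequality over $\theta$ proves the claim.

**3. The instance.** Take the complete tree of depth $T$ in which the children of each internal node are indexed by $\Theta$. Each node $o$ carries $k|U|$ users $(o,j,u)$, with $j\in[k]$ and $u\in U$. The total number $m$ of users is polynomial. Each user $i$ owns $|\Sigma|$ antennas, and $w[i]$ denotes the restriction of a vector $w$ to them.

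Let user $i$ lie at child $\theta$ of node $o$, and put $i_j=(o,j,u_j)$. Its channel has mean zero and covariance given by

$$w^HC_iw=S\|w[i]\|^2+w^HD_iw,\qquad w^HD_iw=\frac Jk\Big\|\sum_{j=1}^kA_{\theta,j}\,w[i_j]\Big\|^2.$$

Users at the root have $D_i=0$. Each user hears at most $(k+1)|\Sigma|$ antennas.

Set $P=m$ and $S=Cm^2$, where $C$ is a sufficiently large integer constant. Since $\|D_i\|\le J|\Sigma|$ and the two terms involve disjoint antennas, $\|C_i\|=S$. Choose a rational $r$ with

$$\ln(S/J)-2\varepsilon\le r\le\ln(S/J)-\varepsilon.$$

Increasing $C$ makes $r$ exceed any given constant.

**4. Completeness.** Given a perfect labeling, let user $(o,j,u)$ send unit power on its own antenna $a_u$.

Consider a user at child $\theta$. Each $A_{\theta,j}$ maps the corresponding interfering beam to plus or minus the same basis vector, the one indexed by $b_v$. No other beam interferes. So $Y_i$ has the law of $1+JZ$, and $X_i$ has the law of $SZ$. At the root, $Y_i=1$. By (11), every user has

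$$R_i\ge\mathbb E\ln X_i-\mathbb E\ln Y_i\ge\ln(S/J)-\varepsilon\ge r.$$

**5. Soundness.** Suppose the Label Cover value is at most $\delta$. Suppose also, for a contradiction, that some $W$ has total power at most $\kappa m$ and

$$R_i\ge\ln(S/J)-\gamma+5\varepsilon\quad\text{for all }i.\tag{13}$$

**5.1. Beams nearly stay on their own antennas.** Theorem 1 i) gives $1+s_i\ge e^{-2\gamma}S/J$, so $s_i\ge S/(4J)$. Since $\mathbb EX_i\le S\kappa m$, we obtain

$$S\sum_{l\ne i}\|w_l[i]\|^2\le\mathbb EY_i\le4J\kappa m.$$

Let $w_l^\circ$ be $w_l$ with all blocks except its own set to zero. Summing over $i$ gives

$$\sum_l\|w_l-w_l^\circ\|^2\le\rho:=4J\kappa/C.\tag{14}$$

**5.2. Power must exceed interference.** Put $p_i=\|w_i[i]\|^2$. Then $\mathbb EX_i\le S(p_i+\rho)$. The channel is Rayleigh, so $\mathbb E\ln X_i=\ln\mathbb EX_i-\gamma$. Theorem 1 ii) and (13) give

$$\ln\big(J(p_i+\rho)\big)\ge\mathbb E\ln Y_i+5\varepsilon-6\sqrt{J/S}.$$

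For large $C$ the right side is nonnegative, so $Jp_i\ge(1-J\rho)\,J(p_i+\rho)$. Hence, again for large $C$,

$$\ln(Jp_i)\ge\mathbb E\ln Y_i+4\varepsilon.\tag{15}$$

The squared norm of a centered Gaussian vector is stochastically increasing in its covariance, because the eigenvalues increase. Therefore replacing $h_i$ by $d\sim\mathcal{CN}(0,D_i)$ cannot increase $\mathbb E\ln Y_i$.

The map $y\mapsto\ln(1+\|y\|^2)$ is $1$-Lipschitz. By (14), further replacing each $w_l$ by $w_l^\circ$ changes the expectation by at most $\sqrt{J|\Sigma|\rho}$. This is at most $\varepsilon$ for large $C$. So every user $i$ at child $\theta$ of $o$ satisfies

$$\ln(Jp_i)\ge\mathbb E_\zeta\ln\Big(1+\frac Jk\sum_{j=1}^k\big|\zeta^HA_{\theta,j}\,w_{i_j}[i_j]\big|^2\Big)+3\varepsilon.\tag{16}$$

**5.3. Powers grow down the tree.** Call a node at depth $t$ *loud* if all its users have $Jp_i\ge e^{\varepsilon t}$. The root is loud by (15).

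Let $o$ be loud at depth $t<T$. Apply the claim to the unit vectors $x_{j,u}=w_i[i]/\sqrt{p_i}$, where $i=(o,j,u)$. For all but a fraction $1/(2T)$ of the children $\theta$, the expectation in (16) is at least

$$\mathbb E_\zeta\ln(1+e^{\varepsilon t}N_\theta)\ge\Big(1-\frac1T\Big)\varepsilon\max\{t-1,0\}\ge\varepsilon(t-2).$$

By (16), these children are loud.

At least a fraction $(1-\frac1{2T})^T\ge\frac12$ of the leaves is therefore loud. The leaves carry at least half of all users. The total power is thus at least

$$\frac m4\cdot\frac{e^{\varepsilon T}}J>\kappa m,$$

a contradiction. By compactness, $\mathrm{OPT}(\kappa P)<\ln(S/J)-\gamma+5\varepsilon\le r-\gamma+7\varepsilon$. ∎

### C.5 Proof of Theorem 5

**The instance.** Fix an integer $T\ge2/\varepsilon$, and take $a_1,\dots,a_M\in\mathbb Q^d$ from Lemma 6. Put

$$\Delta=c_0\ln M,\qquad B=\tfrac18\Delta^{T/(T+1)}.$$

Place one user, owning $d$ antennas, at each node of the complete $M$-ary tree of depth $T$. Then $M\le m\le M^{T+1}$. All channels have mean zero. If user $i$ is the $j$-th child of user $i'$, set

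$$w^HC_iw=S\|w[i]\|^2+|a_j^Tw[i']|^2.$$

At the root, omit the second term. Here $S$ is an integer of polynomial bit length with $S\ge8B(1+\max_j\|a_j\|^2)$. Take $h_e\sim\mathcal{CN}(0,I)$, $C_{\rm th}=1$, $P=m$, and a rational $r\in[\ln S-3,\ln S-2]$.

**Completeness.** In the Yes case, let every user send the unit vector $x$ on its own antennas. Each leakage is at most $\ln2<1$, and $s_i\ge S/2$. Theorem 1 i) gives $R_i\ge\ln(S/2)-\gamma\ge r$.

**Soundness.** In the No case, let $W$ be feasible. By (10), $\|w_i\|^2\le e^\gamma(e-1)<4$ for all $i$.

Suppose that $s_i\ge S/B$ for all $i$, and put $p_i=\|w_i[i]\|^2$. Then

$$\frac SB\,\mathbb EY_i\le\mathbb EX_i\le Sp_i+4\max_j\|a_j\|^2\le Sp_i+\frac S{2B}.$$

Since $\mathbb EY_i\ge1$, this gives $p_i\ge\mathbb EY_i/(2B)$. In particular, the root has $p_i\ge1/(2B)$.

By Lemma 6, every internal user $i'$ has a child $i$, say the $j$-th, with

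$$\mathbb EY_i\ge|a_j^Tw_{i'}[i']|^2\ge\Delta\,p_{i'}.$$

Following such children leads to a leaf with $p_i\ge\Delta^T/(2B)^{T+1}=4^{T+1}$. This contradicts $\|w_i\|^2<4$.

Hence some user has $s_i<S/B$. For that user, Theorem 1 i) gives $R_i\le\ln S-\ln B+2$. Since $\ln\ln m\le\ln\ln M+\ln(T+1)$,

$$\mathrm{OPT}(P)\le r-\frac T{T+1}\ln\ln m+O_\varepsilon(1).$$

For $M$ sufficiently large, this is less than $r-(1-\varepsilon)\ln\ln m$. ∎
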